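# Forgetting in DSA Networks: Nearly Linear Memory Suffices without Mixing or Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent Q-networks for dynamic spectrum access (DSA) work on episodes that start from a blank hidden state. We ask how long an episode must be for this loss of memory to cost at most $\epsilon$ reward per slot. The primary system is an arbitrary hidden Markov chain with $S$ states, possibly time varying, and what the secondary user observes depends on which channel it senses. We prove that if the user observes its rewards, then $S^{1+o(1)}$ slots suffice for every fixed $\epsilon$. No mixing, stationarity, observability or filter stability is assumed, and the exponent one is optimal. The dependence on $\epsilon$ is not polynomial: with $\epsilon^{-2}$ states, the required length lies between $\exp(\Omega(\epsilon^{-1/2}))$ and $\exp(\tilde O(\epsilon^{-1}))$. The same proofs apply to learning the best of a family of recurrent controllers, with $N$ states in total, in an arbitrary unknown environment. They reduce the learning time guaranteed by Feige, Koren and Tennenholtz from exponential in $N$ to $N^{1+o(1)}$, and their average regret from $\tilde O(\ln^{-1/4}T)$ to $\tilde O(\ln^{-1}T)$.

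**Index Terms:** Dynamic spectrum access, partial observability, finite memory, recurrent networks, stateful policies

## I. Introduction

In a DSA network, a secondary user (SU) searches for opportunities left by primary users (PUs) while sensing only a small part of the band. Its decisions must therefore rest on memory. Safavinejad, Chang and Liu [1] compare two ways of providing it, the deep recurrent Q-network (DRQN) and the deep echo state Q-network (DEQN). Both process episodes of $T$ slots from a zero hidden state and optimize a discounted return. The analysis in [1] concerns the fitting of the Q-function and assumes a fully observed state. It leaves a prior question open. Under partial observation, how large must $T$ and the discount factor be for even a perfectly trained network to be nearly optimal?

Two features of DSA make this question difficult.

- **Challenge 1: Limited sensing.** An SU that knows the PU state may keep track of it by sensing the right channel at the right time. An SU that has forgotten the state can test a guess only by acting on it. If it abandons the guess, it misses the observations needed to resume it.
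- **Challenge 2: No fixed time scale.** Fading, traffic and mobility change at very different rates. A drop in reward may mean that the guess is wrong, or that the spectrum has become worse for everyone.

Without Challenge 1, the information argument of Sharan, Kakade, Liang and Valiant [2] shows that $O(\epsilon^{-2}\ln S)$ slots suffice for any $S$-state chain. For control, quantitative guarantees use filter stability [3], observability [4], transition probabilities bounded away from zero [5], or occasional revelation of the state [6]. Finite memory is nearly optimal in every finite partially observable Markov decision process, but in general without a computable bound [7].

The closest work is that of Feige, Koren and Tennenholtz [8]. They compete with finite-state controllers, having $N$ states in total, on arbitrary reward sequences. Their average regret is
$$O\big(\sqrt N\,\ln\ln T/\ln^{1/4}T\big),\tag{1}$$
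and they prove a lower bound of $\Omega(\ln^{-3/2}T)$ for constant $N$. Bound (1) is informative only when $T$ is exponential in $N^2$. We use three of their ideas: guessing a state at random, keeping the guess while its reward exceeds a threshold, and viewing local reward averages as a martingale across time scales.

Our contributions are the following.

1. We give a multi-scale algorithm showing that episodes of $S^{1+o(1)}$ slots suffice in every $S$-state environment, against policies with unlimited memory.
2. We give a second construction, based on rejection sampling, whose loss is $\tilde O(1/\ln T)$.
3. We show that the exponent of $S$ is optimal and that no bound polynomial in both $S$ and $1/\epsilon$ exists.
4. We derive rules for the episode length, discount factor and input of a recurrent Q-network, and we improve (1) in both $N$ and $T$.

Section II gives the model and the algorithm, Section III the main results, and Section IV their consequences for design. Section V concludes. The main proofs are in the appendices.

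## II. Problem Setup and Algorithm

### A. The DSA environment

The radio environment is a Markov chain $X_1,X_2,\dots$ on at most $S$ states. Its initial law is arbitrary, its transition matrix may change in every slot, and it is not affected by the SU.

In slot $t$ the SU takes an action $a_t$ and receives an observation $y_t$, both from finite sets. The observation is drawn with fresh noise from a law that depends on $(t,X_t,X_{t+1},a_t)$. The reward $r_t=r(a_t,y_t)\in[0,1]$ is a known function of the action and observation. For the system of [1], an action consists of a channel to sense and a rule for accessing it. An observation consists of the sensing outcome and the warning signal.

A policy may use the statistical model, the slot index, private randomness, and its own past actions and observations. An *informed* policy may also use $X_1$.

**Definition 1.** Let $\Delta(S,T)$ be the supremum, over all such environments, of the difference between the best expected average reward over $T$ slots of an informed policy and that of an uninformed one. Let $T^*(S,\epsilon)$ be the least $T'$ such that $\Delta(S,T)\le\epsilon$ for all $T\ge T'$.

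Section IV-A shows that $\Delta(S,T)$ bounds the cost of erasing all memory every $T$ slots.

### B. Replicas

Our upper bounds use only one property of the model. Let $\omega$ be a finitely valued random variable such that, given $\omega$, each observation is drawn afresh from a law depending on $(\omega,t,a_t)$. A *reference* is a random sequence $\rho_1,\dots,\rho_T\in[0,1]$ that is conditionally independent of the SU's run given $\omega$. The *loss* of a policy is $T^{-1}\mathbb E\sum_t(\rho_t-r_t)$.

**Definition 2.** A reference is *$S$-replicable* if there are $\sigma$-fields $\sigma(\omega)\supseteq\mathcal G_1\supseteq\mathcal G_2\supseteq\cdots$ and, for every $t$, a randomized policy called a *replica*, with the following properties.

1. It starts in slot $t$, with fresh randomness and no earlier data.
2. There is an event, determined by $\omega$ and this randomness, on which the replica is called *correct*. It satisfies $\Pr(\text{correct}\mid\omega)=1/S$.
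3. Given $\omega$ and correctness, its rewards have the conditional law of $(\rho_u)_{u\ge t}$ given $\mathcal G_t$.

The SU is never told whether a replica is correct.

**Lemma 1.** The reward sequence of any informed policy, run on the same hidden path with independent noise, is $S$-replicable.

*Proof:* Let $\omega=(X_1,\dots,X_{T+1})$ and $\mathcal G_t=\sigma(X_t,\dots,X_{T+1})$. Let $H_t$ be everything the informed policy knows before slot $t$. The replica draws a state $x$ uniformly, and then draws a history from the law of $H_t$ given $X_t=x$ (any history if that event is null). It continues as the informed policy would after this history, and it is correct if $x=X_t$. By the Markov property, the law of $H_t$ given $\mathcal G_t$ is its law given $X_t$. This proves property 3. ∎

### C. The multi-scale algorithm

The parameters are integers $n,K,R,g$ and a probability $\theta$. Put $h=1/g$ and $\mathcal V=\{0,h,2h,\dots,1,\bot\}$. The numbers in $\mathcal V$ are thresholds, and $\bot$ means that no threshold is used.

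A *frame* of level $0$ is a slot. A frame of level $i\ge1$ consists of $R$ consecutive *blocks*, each made of $K$ consecutive frames of level $i-1$. These $RK$ frames are its *children*.

To *follow* a replica is to let it choose the actions and to pass it the observations. Idling, or following nothing, means taking a fixed action. No procedure below uses data from before its call.

**Algorithm 1.** Run PLAY on consecutive frames of level $n$.

**PLAY($F$)**
- If $F$ is a slot, idle.
- Otherwise run the bandit algorithm Exp3 [9] over the $R$ blocks of $F$, with arm set $\mathcal V$. Pulling arm $v$ in block $I$ means running SWEEP($I,v$). The payoff is the average reward in $I$.

**SWEEP($I,v$)** starts *free* and treats the children $f$ in $I$ in order.
- If $v=\bot$, run PLAY($f$).
- If $v\ne\bot$ and it is free, run PLAY($f$) with probability $1-\theta$. Otherwise run SEEK($f$), and begin a *ride* with the returned replica from the next child.
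- If it is riding, follow the replica through $f$. Then become free if the average reward of the ride so far is below $v$.
- At the end of $I$, return the replica being ridden, if any.

**SEEK($F$)**
- If $F$ is a slot, draw a replica, follow it in this slot, and return it.
- Otherwise draw $v$ uniformly from $\mathcal V$. If $v=\bot$, idle until a uniformly chosen child $f$ and run SEEK($f$). If $v\neq\bot$, idle until a uniformly chosen block $I$ and run SWEEP($I,v$). Follow the returned replica to the end of $F$, and return it.

## III. Theoretical Analysis

Throughout, $S\ge2$ and $C$ denotes an absolute constant.

### A. Dependence on the number of states

**Theorem 1.** Let $0<\epsilon\le1$ and $\mathcal L=\ln(4\epsilon^{-1}\ln S)$. With the parameters of Appendix A, Algorithm 1 has loss at most $\epsilon$ against every $S$-replicable reference whenever
$$T\ \ge\ S\exp\!\left(C\Big(\frac{\mathcal L\sqrt{\ln S}}{\epsilon}+\frac{\mathcal L^2}{\epsilon^2}\Big)\right).\tag{2}$$
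In particular, $T^*(S,\epsilon)\le S^{1+o(1)}$ as $S\to\infty$ for every fixed $\epsilon$, regardless of the numbers of channels and observations.

*Proof:* See Appendix A.

A search at a single time scale needs about $S$ guesses, so the reward level must be steady over a range of scales of ratio $S$. Finding such a range may take $\mathrm{poly}(1/\epsilon)$ tries, which leads to $S^{\mathrm{poly}(1/\epsilon)}$.

Algorithm 1 instead passes the surviving guesses from each scale to the next. Where rides last, they earn nearly the reference reward, whether or not they are correct. Where they end quickly, the SU tests many guesses, and the probability of holding a correct one accumulates. That probability cannot exceed one, which limits the time spent in the second case. Changes in the reward level break this dichotomy, but a typical slot meets such changes at few scales.

### B. Dependence on the accuracy

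**Theorem 2.** Let $T\ge16$. For every $S$-replicable reference there is a policy, depending on the joint law, whose loss is at most
$$C\,\frac{\ln S\cdot\ln(S\ln T)\cdot\ln\ln T}{\ln T}.\tag{3}$$
In particular, (3) bounds $\Delta(S,T)$.

*Proof:* See Appendix B.

### C. Lower bounds

**Theorem 3.**

(a) $\Delta(S,T)\ge\frac1{24}\min\{1,\sqrt{S/T}\}$, even for stationary environments.

(b) If $k\ge1$, $S\ge16(k+2)^4$ and $T\le2^k$, then $\Delta(S,T)\ge 1/(48(k+2)^2)$.

*Proof:* See Appendix C.

Theorems 1 and 3(a) give $T^*(S,\epsilon)=S^{1+o(1)}$ for every fixed $\epsilon<1/24$. Up to the factor $S^{o(1)}$, locking on to an arbitrary moving environment is therefore no harder than finding the best of $S$ static channels.

For $S=\lceil\epsilon^{-2}\rceil$ and $\epsilon\to0$, Theorems 2 and 3(b) give
$$\Omega(\epsilon^{-1/2})\ \le\ \ln T^*(S,\epsilon)\ \le\ O\big(\epsilon^{-1}\ln^3(1/\epsilon)\big).\tag{4}$$

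## IV. Application to System Design

### A. Episode length and discount factor

Call a policy *$T$-episodic* if it erases its memory every $T$ slots. Call it *$\gamma$-greedy* if, after every history, it maximizes the expected $\gamma$-discounted future reward.

**Proposition 1.** Let $T\ge T^*(S,\epsilon)$. In every $S$-state environment, some $T$-episodic policy is within $\epsilon$ per slot of every informed policy, over any whole number of episodes. If $1-\gamma\le\epsilon/T$, every $\gamma$-greedy policy is within $2\epsilon$ per slot of every informed policy in the long run.

*Proof:* Given the hidden state at the start of an episode, the earlier history is independent of the future environment. Hence no policy earns more in that episode, in expectation, than the best policy informed of this state. The law of the state does not depend on earlier actions, so Definition 1 applies to each episode.

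Let $q_t$ be the expected reward of this episodic policy in slot $t$, and $p_t$ that of the greedy policy. In slot $t$ the greedy policy could wait for the next episode and then imitate the episodic one. Therefore
$$\sum_{k\ge0}\gamma^kp_{t+k}\ge\sum_{k\ge0}\gamma^kq_{t+k}-T.$$
Multiplying by $1-\gamma$ and summing over $t\le U$ gives
$$\sum_{t\le U}p_t\ge\sum_{t\le U}q_t-U(1-\gamma)T-\frac2{1-\gamma}.\qquad∎$$

### B. The reward should be an input

In [1], the reward enters the training loss but is not an input of the network. Without that input, no finite $T$ works in general.

To see this, let the $X_t$ be independent fair bits that name the free channel, and show the SU only $X_t\oplus X_{t+1}$. An informed SU always finds the free channel. An uninformed one succeeds with probability $1/2$ forever.

### C. Learning in an unknown environment

Now let the observations $y_t(a)$ form an arbitrary unknown table, fixed in advance. Consider a known family of deterministic finite-state controllers with $N\ge2$ states in total. For example, $\mathcal N$ recurrent networks with $b$-bit hidden states give $N=\mathcal N2^b$. Regret is measured against the best controller run from the first slot.

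**Proposition 2.** Algorithm 1 has expected average regret at most $\epsilon$ on every table once (2) holds with $S=N$. For $T\ge16$, some algorithm has expected average regret at most (3), with $S=N$, on every table.

*Proof:* Let $\omega$ be the table, $\mathcal G_t=\sigma(\omega)$, and $\rho$ the rewards of the best controller. A replica draws one of the $N$ pairs (controller, state) uniformly. It is correct if this is the current pair of the best controller. Thus $\rho$ is $N$-replicable.

Algorithm 1 does not use the law of $\omega$, which proves the first claim. Theorem 2 holds for every law of $\omega$, so the minimax theorem for finite games proves the second. ∎

This covers the real-valued rewards of [8]. Replace each reward by its rounding to a multiple of $1/T$, together with the transitions that it triggers in all controllers. The resulting alphabet is finite. The exponent of $N$ is optimal, since $N$ constant controllers form an $N$-armed bandit.

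## V. Conclusion

An SU that observes its rewards needs episodes only nearly linear in the number of hidden states, however the spectrum evolves. These results concern horizons and finite controller families. They do not bound the number of neurons or show that gradient training finds the required policy, and the constants are far from practical.

Three gaps remain: the factor $S^{o(1)}$ in (2), the exponent of $1/\epsilon$ in (4), and the exponent of $\ln T$ for finite-state controllers, which now lies between $1$ and $3/2$.

## Appendix A: Proof of Theorem 1

### A. Parameters and notation

Set
$$g=\lceil8/\epsilon\rceil,\quad m=|\mathcal V|=g+2,\quad B=2g^2\lceil\log_2g\rceil,\quad n=2B+\lceil\sqrt{\ln S}/\epsilon\rceil,$$
$$\theta=\frac h{4n},\qquad R=\lceil36n^2g^2m\ln m\rceil,\qquad K=\Big\lceil\big(Sg^2(2m^2/\theta)^n\big)^{1/(n-B)}\Big\rceil .$$

A frame of level $n$ has length $T_0=(RK)^n$. Since $n/(n-B)\le1+2B/n\le2$,
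$$\ln(gT_0)\le(1+2B/n)\ln S+O(n\ln(ng)).$$
Here $B=O(\mathcal L/\epsilon^2)$ and $\ln(ng)=O(\mathcal L)$, so (2) implies $T\ge gT_0$. The last incomplete frame then costs at most $hT$. As $8h\le\epsilon$, it suffices to prove loss at most $7h$ on one frame $F_*$ of level $n$.

Condition on $(\omega,\rho)$. For a frame $F$, let $M_F$ be the average of $\rho$ on $F$. For $F$ of positive level, define the following.

- $\lambda_F$ is the largest threshold not exceeding $M_F-h$, or $0$ if there is none. Thus $M_F-\lambda_F\le2h$.
- $e(F)$ is the average of $(M_f-M_F)^2$ over the children $f$.
- For a child $f$ in block $I$, $u_f$ is the probability, given $\omega$, that SWEEP($I,\lambda_F$) is free at the start of $f$.

Call $F$ *usable* if
$$\sum_f(1-u_f)(M_f-M_F)\le h\sum_f(1-u_f).\tag{5}$$
For its children, put $\xi_f=u_f$ if $F$ is usable, and $\xi_f=1$ otherwise.

Define weights by $W(F)=1$ for slots and $W(F)=\sum_f\xi_fW(f)$ for other frames. Then $W(F_*)=\sum_t\xi(t)$, where $\xi(t)$ is the product of $\xi_f$ over the $n$ frames $f\subsetneq F_*$ that contain $t$.

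### B. Bounding the loss by the weights

Let $P(F)$ be the expected total reward of PLAY($F$) given $\omega$.

**Lemma 2.** For a frame $F$ of level $i$,
$$|F|M_F-P(F)\le W(F)+(3h+ih/n)|F|.$$

*Proof:* The case $i=0$ is immediate. Let $i\ge1$, and let $\ell$ be the length of a child.

On any fixed table of payoffs in $[0,1]$, Exp3 has expected regret at most $3\sqrt{Rm\ln m}$ [9, Corollary 3.2]. Given $\omega$, the payoffs of all arms in all blocks can be drawn in advance, because SWEEP uses no earlier data. Hence $P(F)$ is at least the expected total reward of any fixed arm, minus $h|F|/(2n)$.

If $F$ is not usable, compare with the arm $\bot$. It earns $\sum_fP(f)$, and the claim follows by induction.

If $F$ is usable, compare with the arm $\lambda_F$. A ride through $j$ children has average reward at least $\lambda_F$ on the first $j-1$ of them, so it earns at least $\lambda_Fj\ell-\ell$. The expected number of rides is at most $\theta RK$. The arm therefore earns at least
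$$\sum_fu_f(1-\theta)P(f)+\lambda_F\ell\sum_f(1-u_f)-\theta|F|.$$
Its shortfall from $|F|M_F$ is at most
$$\sum_fu_f\big(\ell M_f-P(f)\big)+\ell\sum_f(1-u_f)(M_f-\lambda_F)+2\theta|F|.$$
By (5), the middle term is at most $3h\ell\sum_f(1-u_f)$. Apply the induction hypothesis to the first term, and use $2\theta=h/(2n)$. ∎

### C. Counting the bad scales

Call a child $f$ of $F$ *bad* if either of the following holds.

1. $u_f<\xi_f/2$.
2. For some $j\ge1$, the $j$ children after $f$ lie in the block of $f$, and the average of $\rho$ over them is below $\lambda_F$.

Let $b(t)$ be the number of bad frames containing slot $t$.

**Lemma 3.** At most $hT_0$ slots have $b(t)\ge B$.

*Proof:* We first show that the fraction of bad children of $F$ is at most $3g^2e(F)$.

Condition 1 can hold only if $F$ is not usable. Let $\phi$ be the average of $1-u_f$. The failure of (5) and the Cauchy–Schwarz inequality give $h\phi<\sqrt{\phi\,e(F)}$, so $\phi\le g^2e(F)$. The fraction of children with $u_f<1/2$ is at most $2\phi$.

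For condition 2, number the children in order. Take the first child $f$ that satisfies it, with a witness $j$, and select the run $f+1,\dots,f+j$. Resume the scan at $f+j$. The selected runs are disjoint, and their total length is at least the number of children satisfying condition 2. A witness forces $\lambda_F>0$, so each run has average below $M_F-h$. By Jensen's inequality, a run of $j$ children contributes at least $jh^2$ to $\sum_f(M_f-M_F)^2$. Hence condition 2 holds for a fraction at most $g^2e(F)$.

Now fix any frame $F$. By orthogonality of martingale differences, $\sum_{F'\subseteq F}e(F')|F'|/|F|$ is the variance of $\rho$ over the slots of $F$, which is at most $1/4$. A uniform slot of $F$ thus lies, on average, in at most $g^2$ bad frames strictly inside $F$. At most half of the slots lie in $2g^2$ or more.

Those slots form a disjoint union of frames, namely the frames at which the count from the top first reaches $2g^2$. Apply the same bound inside each of them, as in the John–Nirenberg argument. After $\lceil\log_2g\rceil$ rounds, the remaining fraction is at most $h$. ∎

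### D. Bounding the weights

Let $F_i(t)$ be the frame of level $i$ containing $t$. For $v\in\mathcal V^n$, say that a reward sequence *passes* $(t,v)$ if the following holds for every $i$ with $v_i\neq\bot$: its average over the $j$ children following $F_{i-1}(t)$ is at least $v_i$, for every $j$ that stays within the block. Put
$$s(t,v)=\Pr\big(\rho\text{ passes }(t,v)\mid\mathcal G_t\big),$$
which is a function of $\omega$.

Define $v(t)$ by $v_i(t)=\bot$ if $F_{i-1}(t)$ is bad, and $v_i(t)=\lambda_{F_i(t)}$ otherwise. Then $\rho$ passes $(t,v(t))$. Over the randomness of $(\omega,\rho)$, it follows that
$$\Pr\big(s(t,v(t))<hm^{-n}\big)\le\sum_{v\in\mathcal V^n}\mathbb E\big[s(t,v)\mathbf 1\{s(t,v)<hm^{-n}\}\big]\le h.\tag{6}$$

Fix $(\omega,\rho)$ again, and consider a run of SEEK($F_*$). Let $E_t$ be the event that it returns the replica drawn in slot $t$. These events are disjoint.

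One way for $E_t$ to occur is the following. For $i=n,\dots,1$, the call SEEK($F_i(t)$) draws $v_i(t)$ and goes on to call SEEK($f$), where $f=F_{i-1}(t)$. The replica drawn in slot $t$ is then correct and passes $(t,v(t))$, so that no ride ever drops it.

Each call starts afresh. If $f$ is bad, step $i$ has conditional probability $1/(mRK)$. Otherwise it has conditional probability $\theta u_f/(mR)\ge\theta\xi_f/(2mR)$. The final step has probability $s(t,v(t))/S$, by Definition 2. Therefore
$$1\ \ge\ \sum_t\Pr(E_t\mid\omega)\ \ge\ \sum_t\frac{s(t,v(t))}{S}\Big(\frac{\theta}{2mR}\Big)^nK^{-b(t)}\,\xi(t).$$

By the choice of $K$, the slots with $b(t)<B$ and $s(t,v(t))\ge hm^{-n}$ have total weight at most
$$Sg\,(2m^2/\theta)^nR^nK^B\le hT_0.$$
Every other slot has weight at most one. By Lemma 3 and (6), the expected number of these other slots is at most $2hT_0$. Thus $\mathbb EW(F_*)\le3hT_0$, and Lemma 2 gives loss at most $7h$. Lemma 1 gives the statement about $T^*$. ∎

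## Appendix B: Proof of Theorem 2

We reuse letters for new parameters:
$$h=1/\lceil\ln T\rceil,\quad n=\lceil S\ln(1/h)\rceil,\quad q=(n/h)^2,\quad A=q^2n,\quad K=2A/h,\quad J=\Big\lfloor\frac{\ln(hT)}{\ln K}\Big\rfloor.$$
We have $\ln K=O(\ln(S\ln T))$ and $hT\ge\sqrt T$. If $J=0$, then (3) exceeds one for large $C$. Otherwise $J\ge\ln T/(4\ln K)$.

Give the slots outside $[1,T]$ zero reward and no information. Write $\bar\rho_{s,\ell}$ for the average of $\rho$ on $[s,s+\ell)$.

### A. What a test can reveal

Let $D$ be data collected before slot $s$, including any private randomness used. Let $Q^D$ be the law, given $D$, of the rewards of a replica drawn at $s$. Let $P^D$ be their law given $D$ and correctness. Correctness is independent of $(\omega,D)$, so $P^D\le SQ^D$. Define
$$\kappa_s(D,\ell)=\mathbb E\,\mathrm{KL}\big(P^D_\ell\,\|\,Q^D_\ell\big)\in[0,\ln S],$$
where the subscript restricts a law to the first $\ell$ rewards.

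This quantity is nondecreasing in $\ell$. It also cannot decrease when $D$ is enlarged. Indeed, both laws for the smaller data are averages, with the same weights, of those for the larger data, and KL is jointly convex.

Let $d_s(\ell)$ be the maximum of $\kappa_s(D,\ell)$ over all policies for collecting $D$ in $[s-\ell,s)$. It is attained by one of the finitely many deterministic policies, and it is nondecreasing in $\ell$. For $0\le j<J$, put
$$e_j(s)=\mathbb E\big(\bar\rho_{s,K^{j+1}}-\bar\rho_{s,K^j}\big)^2+2\big(d_s(K^{j+1})-d_s(K^j)\big)\ \ge0.$$

**Lemma 4.** $\sum_{j<J}\sum_{s=1}^Te_j(s)\le(32+2\ln S)T$.

*Proof:* The second terms telescope. For the first terms we use the standard square function estimate.

Averaging over $\ell$ slots has Fourier multiplier $\mu_\ell(x)=\ell^{-1}\sum_{k<\ell}e^{\mathrm ikx}$. For $|x|\le\pi$, it satisfies $|1-\mu_\ell|\le\ell|x|/2$ and $|\mu_\ell|\le\pi/(\ell|x|)$. Summing two geometric series gives
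$$\sum_j\big|\mu_{K^j}-\mathbf 1\{K^j|x|\le1\}\big|\le1+2\pi.$$
Hence $\sum_j|\mu_{K^{j+1}}-\mu_{K^j}|\le16$, and the sum of squares is at most $32$. Plancherel's theorem and $\sum_t\rho_t^2\le T$ finish the proof. ∎

We also need a standard Hellinger inequality. For laws $P,Q$, a variable $Z\in[0,1]$ and a constant $c\in[0,1]$,
$$\mathbb E_PZ-\mathbb E_QZ\le\mathbb E_P(Z-c)^2+2\,\mathrm{KL}(P\|Q).\tag{7}$$
To prove it, write $P-Q=2\sqrt P(\sqrt P-\sqrt Q)-(\sqrt P-\sqrt Q)^2$ and sum against $Z-c$. Then use $2xy\le x^2+y^2$ and $\sum(\sqrt P-\sqrt Q)^2\le\mathrm{KL}(P\|Q)$.

### B. The policy on one interval

Fix $j$, put $\ell=K^j$ and $L=K\ell$, and consider an interval $[t,t+L)\subseteq[1,T]$. Its first $hL$ slots hold $A$ attempts, each of length $2\ell$. With $s_a=t+(2a-1)\ell$, attempt $a$ proceeds as follows.

1. In $[s_a-\ell,s_a)$, run a policy attaining $d_{s_a}(\ell)$. Let $D_a$ be all data from $[t,s_a)$, including earlier marks.
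2. Draw a replica at $s_a$, follow it for $\ell$ slots, and record its rewards $o$.
3. *Mark* the attempt with probability $P_\ell^{D_a}(o)/(SQ_\ell^{D_a}(o))$.

Given $D_a$, the attempt is marked with probability exactly $1/S$.

Divide the attempts into $q^2$ consecutive batches of size $n$, and choose one batch uniformly in advance. At the first marked attempt of that batch, stop making attempts and follow its replica to the end of the interval. If there is none, idle after the attempts.

**Lemma 5.** The loss on the interval is at most $5h+\frac n{SA}\sum_{a=1}^Ae_j(s_a)$.

*Proof:* For the analysis, run all $A$ attempts, and continue each replica separately with independent noise. Let $Z_a$ be the average reward of replica $a$ on $[s_a,s_a+L)$. Let $I_a$ indicate that no earlier attempt in its batch is marked. The SU's average reward is at least
$$\sum_aI_a\mathbf 1\{a\text{ marked}\}Z_a-h,$$
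where the sum is over the chosen batch.

Write $P,Q$ for $P^{D_a},Q^{D_a}$. Then
$$\mathbb E\big[\mathbf 1\{a\text{ marked}\}Z_a\mid D_a\big]=\frac1S\sum_oP_\ell(o)\,\mathbb E_Q[Z_a\mid o].$$
Apply (7) given $o$, with $c$ the average of $o$. By the chain rule for KL, the right side is at least $(\mathbb E_PZ_a-\delta_a)/S$, where
$$\delta_a=\mathbb E_P(Z_a-c)^2+2\,\mathrm{KL}(P_L\|Q_L)-2\,\mathrm{KL}(P_\ell\|Q_\ell)\ge0.$$

The data $D_a$ were collected within the $L$ slots before $s_a$, so $\kappa_{s_a}(D_a,L)\le d_{s_a}(L)$. They include the data of step 1, so $\kappa_{s_a}(D_a,\ell)\ge d_{s_a}(\ell)$. The rewards of a correct replica have the same unconditional law as the reference. Hence $\mathbb E\delta_a\le e_j(s_a)$.

Let $Y_a=\mathbb E[\bar\rho_{t,L}\mid\mathcal G_{s_a}]$. Since $|\bar\rho_{s_a,L}-\bar\rho_{t,L}|\le h$, Definition 2 gives $\mathbb E_PZ_a\ge\mathbb E[Y_a\mid D_a]-h$. Also, $I_a$ is determined by $D_a$, and $\sum_a\mathbb EI_a\le S$. The expected average reward is therefore at least
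$$\frac1S\sum_a\mathbb E[I_aY_a]-2h-\frac1S\sum_ae_j(s_a).\tag{8}$$

It remains to control the correlation between $I_a$ and $Y_a$. Divide the batches into $q$ consecutive groups of $q$, and let $Y$ be the first $Y_a$ of the chosen group. The $Y_a$ form a reverse martingale in $[0,1]$. By orthogonality of its increments, the maximum of $\|Y_a-Y\|_2$ within a group is at most $q^{-1/2}=h/n$ on average over the groups. Replacing $Y_a$ by $Y$ in (8) thus costs at most $h$ on average.

Within the group, $\mathbb E[I_aY]=\mathbb E[I_aU_a]$, where $U_a=\mathbb E[Y\mid D_a]$ is a martingale in $[0,1]$. In the same way, replacing $U_a$ by its first value $U$ in the batch costs at most $h$ on average. Finally,
$$\frac1S\sum_a\mathbb E[I_aU]=\big(1-(1-1/S)^n\big)\mathbb EU\ge\mathbb E\bar\rho_{t,L}-h.$$
Averaging (8) over the batch proves the lemma. ∎

### C. Choosing the scale

Choose $j<J$ minimizing $\sum_se_j(s)$. Tile the time axis by intervals of length $L=K^{j+1}\le hT$, with a uniform random offset. Use the above policy on the intervals inside $[1,T]$. At most $2L$ slots are left over, and each slot starts an interval with probability $1/L$. Lemmas 4 and 5 bound the loss by
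$$7h+\frac nS\cdot\frac{32+2\ln S}{J}.$$
Since $n/S=O(\ln\ln T)$, this proves (3). ∎

## Appendix C: Proof of Theorem 3

### A. The linear bound

This is the bandit argument of [9] in a moving frame. Let the $X_t$ be independent and uniform on $\mathbb Z_S$, and put $\delta=\frac16\min\{1,\sqrt{S/T}\}$. On choosing channel $a$, the SU sees $X_{t+1}-X_t$ and a Bernoulli reward with mean $\frac12+\delta\mathbf 1\{a=X_t\}$. An informed SU earns $\frac12+\delta$ per slot.

The increments are independent of $X_1$. An uninformed SU therefore faces a bandit whose arm in slot $t$ is $a_t-(X_t-X_1)$, and whose best arm is $X_1$.

Let $N_x$ count the pulls of arm $x$. Let $\mathbb E_x$ refer to best arm $x$, and $\mathbb E_\emptyset$ to the case $\delta=0$. One pull of $x$ contributes at most $4\delta^2$ to the divergence between the two cases. Pinsker's inequality gives
$$\mathbb E_xN_x\le\mathbb E_\emptyset N_x+T\delta\sqrt{2\,\mathbb E_\emptyset N_x}.$$
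The average over $x$ is at most $T/S+T\delta\sqrt{2T/S}\le3T/4$. The loss is thus at least $\delta/4$. ∎

### B. The exponential bound

*The environment.* Number the slots from $0$. For each level $i\in\{0,\dots,k\}$, declare each dyadic interval of length $2^i$ *active*, independently, with probability $\beta=1/(6(k+1))$.

Take a prime $p$ with $2(k+2)\le p\le4(k+2)$. There are $p$ *tracks*. Each has a fixed type in $\{0,\dots,k,\infty\}$, and every type occurs at least twice. In slot $t$, a track of type $i$ pays $1$ if some active interval of level other than $i$ contains $t$. Otherwise it pays $0$.

As in [8], random relabeling hides the identity of a track. Let $\varphi_t$ be independent uniform affine bijections of $\mathbb Z_p$, mapping tracks to channels. An SU that chooses channel $\varphi_t(z)$ receives the reward of track $z$ and the pointer $\varphi_{t+1}(z)$.

The hidden state consists of $\varphi_t$ and the two highest levels, if any, that are active at $t$. It determines the rewards. It is a time-varying Markov chain, because the intervals renewed in a slot are those below some level. It has at most $p^2(k+2)^2\le16(k+2)^4$ values.

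An informed SU starts on a track of type $\infty$ and follows the pointers. It earns the largest available reward in every slot.

*An uninformed SU.* We may assume its policy is deterministic. Its first track is uniform, and each pointer is uniform given the past. Say that it *switches* when it does not follow the pointer. Since the affine group is 2-transitive, a switch leads to a uniform choice among the other $p-1$ tracks.

Fix a slot $u$. An *outcome* lists the active intervals, together with the pointers and tracks up to $u$. An outcome consistent with the policy has probability equal to that of its active intervals, multiplied by $p^{-(u+1)}(p-1)^{-w}$, where $w$ is the number of switches.

Call an outcome *calm* if, for every $i$, no active interval of level $i$ meets $(u-2^{i+1},u]$. At most three intervals per level are involved, so calm outcomes have total probability at least $1/2$.

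*Changing the outcome.* Take a calm outcome. Let $s$ be the first slot of the current stay on a track, and put $j=\lfloor\log_2(u-s+1)\rfloor\le k$. No active interval of level $j$ or higher meets $[s,u]$. Modify the outcome in two steps.

1. If the current track has type above $j$, replace it on $[s,u]$ by a track of type $j$ different from the preceding track. The rewards do not change.
2. The current track now has some type $i\le j$. Activate the interval of level $i$ that contains $u$. It starts no earlier than $s$, and the current track ignores it, so the rewards again do not change.

The new outcome has the same observations, and hence the same actions and switches. Its probability is at least $\beta$ times that of the old one. In slot $u$ the SU earns $0$, while the informed SU earns $1$.

The type of the current track identifies the added interval, so each new outcome has at most $p$ preimages. The expected loss in slot $u$ is therefore at least
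$$\frac{\beta}{2p}\ge\frac1{48(k+2)^2}.\qquad∎$$
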